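\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\LL}{\mathscr{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the Instability of And\^o's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $\varepsilon>0$ and $k\geq2$ we construct two commuting matrices that have spectral constant $1+\varepsilon$ on the bidisk, while their constant for $k\times k$ matrix polynomials exceeds $\sqrt{k}$. We also show that $H^\infty(\D^2)$ has a contractive unital representation on $\C^3$ that is not completely contractive, and one on $\ell^2$ that is not completely bounded. These results follow from one abstract theorem. It applies equally to the symmetrized bidisk, and it yields a contractive representation of $H^\infty(\Omega)$ that is not completely bounded whenever $\Omega$ is the unit ball of a norm on $\C^d$ with $d\geq2$.
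\end{abstract}
\maketitle

\section{Introduction}

Consider a tuple $M=(M_1,\ldots,M_d)$ of commuting bounded operators on a complex Hilbert space $H$ and a bounded domain $\Omega\subset\C^d$. A number $\kappa$ is a \textit{spectral constant} for $M$ on $\Omega$ if
\begin{align}\label{spectral}
\|p(M)\|\leq\kappa\|p\|_\Omega
\end{align}
for all polynomials $p$, where $\|\cdot\|_\Omega$ is the supremum norm. The same estimate makes sense for polynomials with $k\times k$ matrix coefficients. On the unit disk $\D$ and on the bidisk $\D^2$, the dilation theorems of Sz.-Nagy and And\^o \cite{And63} show that the scalar estimate with $\kappa=1$ implies the matrix estimate with $\kappa=1$. We prove that on the bidisk this implication is unstable, already for $k=2$.

As in Schwenninger--de Vries \cite{SdV24}, we work with unital bounded homomorphisms
\begin{align*}
\gamma\colon A\to\LL(H)
\end{align*}
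from a uniform algebra into the bounded operators on $H$. The algebras of interest here are $H^\infty(\Omega)$, the bounded holomorphic functions on $\Omega$, and its subalgebra $A(\Omega)$ of functions that extend continuously to the closure $\Omega^-$. For a linear map $\Psi\colon A\to\LL(H)$ we write $\|\Psi\|_k$ for the norm of its entrywise action on $k\times k$ matrices over $A$. The map is \textit{completely bounded} if $\sup_k\|\Psi\|_k<\infty$ and \textit{completely contractive} if this supremum is at most $1$. By Arveson's theorem, $\gamma$ has a normal boundary dilation exactly when it is completely contractive, see \cite{Pau02}.

In \cite{SdV24} the norm of $\gamma$ is estimated through the distance from a symmetrized version of $\gamma$ to the scalar-valued maps, and von Neumann's inequality is one of the consequences. Hartz--McCarthy \cite{HM26} proved an estimate of this type for $\|\gamma\|_k$. In both results the hypothesis and the conclusion concern the same matrix size. We ask instead what a scalar spectral constant says about larger matrix sizes when it equals $1$ or is close to $1$.

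In one variable much is known. Pisier \cite{Pis97} showed that a homomorphism of $A(\D)$ with $\|\gamma\|\leq1+\varepsilon$ need not be completely bounded. Whether every contractive representation of $H^\infty(\D)$ is completely contractive remained open for a long time, see Foia\c{s}--Suciu \cite{FS68} and Paulsen--Raghupathi \cite{PR11}. The recent preprint \cite{Log26} answers this positively for all logmodular uniform algebras. It follows that on the disk $\|\gamma\|_k\to1$ as $\|\gamma\|\to1$ for each fixed $k$, uniformly in $H$, see Proposition \ref{stable}.

In view of And\^o's theorem, one might expect both positive results to extend to the bidisk. Neither does. For all $\varepsilon>0$ and $k\geq2$ we find commuting matrices $M_1,M_2$ whose functional calculus on $A(\D^2)$ satisfies
\begin{align}\label{gap}
\|\gamma\|\leq1+\varepsilon,\qquad\|\gamma\|_k>\sqrt{k}.
\end{align}
The size of these matrices depends on $\varepsilon$ and $k$. Their functional calculus has distance more than $1-k^{-1/2}$ from that of every pair of commuting contractions on the same space, so the instability is visible even with scalar polynomials. For homomorphisms of $H^\infty(\D^2)$, with no weak* continuity imposed, we obtain \eqref{gap} with $\varepsilon=0$. These statements form Theorem \ref{bidisk}. They also hold on the symmetrized bidisk, where the analogue of And\^o's theorem is due to Agler--Young \cite{AY00}. On the unit ball of an arbitrary norm on $\C^d$ with $d\geq2$, we obtain both versions of \eqref{gap} with $\sqrt{k}/22$ in place of $\sqrt{k}$.

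The closest earlier examples are Parrott's \cite{Par70} on the tridisk, Paulsen's \cite{Pau92} on many other unit balls, and Meyer's \cite{Mey01} on strongly pseudoconvex domains. These are contractive homomorphisms that are not completely contractive. Parrott's construction uses the first derivatives at one point of the domain, and And\^o's theorem rules it out on the bidisk. We keep its triangular form but take derivatives at several points of an analytic disk in $\Omega$, in directions transversal to that disk. Near the boundary, a bounded holomorphic function typically has almost equal values at these points, whereas its transversal derivatives can be prescribed almost independently. The points therefore behave like a single point with a tangent space of arbitrarily large dimension. To realize this with commuting matrices we average over many scales. The resulting operators are of Foguel--Hankel type, as in \cite{Pis97} and, for weighted Bergman shifts, in Ferguson--Petrovi\'c \cite{FP02}. Only Section \ref{onevariable} depends on \cite{Log26}.

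\section{Main Result}

Throughout, $\Omega\subset\C^d$ is a bounded domain. If $M$ is a commuting $d$-tuple of matrices with joint spectrum in $\Omega$, then its \textit{functional calculus} sends $f\in H^\infty(\Omega)$ to $p(M)$, where $p$ is any polynomial that agrees with $f$ to sufficiently high order on the joint spectrum. We begin with the geometric hypothesis.

\begin{definition}\label{comb}
Let $0<c<1$. A \textit{comb of strength $c$} in $\Omega$ consists of a holomorphic map $\iota\colon\D\to\Omega$, a function $\ell\in A(\Omega)$ with $\|\ell\|_\Omega=1$ and $\ell(\iota(z))=z$ for $z\in\D$, and a number $\rho\in(0,1)$, such that for infinitely many $m\in\N$ there is a $q_m\in A(\Omega)$ with the following properties.
\begin{enumerate}
\item[(C1)] We have $\|q_m\|_\Omega\leq1$, and $q_m$ vanishes both on $\iota(\D)$ and on the set $\{w\in\Omega^-:|\ell(w)|=1\}$.
\item[(C2)] For each solution $z$ of $z^m=\rho$ there is a holomorphic $\varphi\colon\D\to\Omega$ with $\varphi(0)=\iota(z)$ and $|(q_m\circ\varphi)'(0)|\geq c$.
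\end{enumerate}
\end{definition}

One can picture $\iota$ as the spine of the comb and the disks $\varphi$ as its teeth. Given a comb, we write $\hat f:=f\circ\iota$. For $\zeta$ on the unit circle $\T$, let $z_m(\zeta)$ be a solution of $z^m=\rho$ nearest to $\zeta$. Thus $z_m$ is a step function. For a function $x$ on $\D$ we put $x_s(\zeta):=x(s\zeta)$, with boundary values understood if $s=1$. The $L^2$-norm for normalized arc length on $\T$ is denoted by $\|\cdot\|_2$.

The first lemma shows that values along the spine vary slowly on average.

\begin{lemma}\label{sampling}
Let $x$ be a bounded holomorphic or antiholomorphic function on $\D$ with values in a finite-dimensional Hilbert space. If $r=\rho^{1/m}$ and $\sqrt{r}\leq s\leq1$, then
\begin{align*}
\|x\circ z_m-x_s\|_2\leq C_\rho\big(\|x_s\|_2^2-\|x_r\|_2^2\big)^{1/2},\qquad C_\rho:=1+\frac{\sqrt2\,\pi}{\log(1/\rho)}.
\end{align*}
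\end{lemma}
\begin{proof}
By conjugation we may assume that $x(z)=\sum_ja_jz^j$ is holomorphic. The points $z_m(\zeta)$ and $r\zeta$ lie on the circle $r\T$ at an angle of at most $\pi/m$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|x(z_m(\zeta))-x(r\zeta)\|^2\leq\frac{\pi}{m}\int_{-\pi/m}^{\pi/m}\|rx'(r\zeta e^{it})\|^2\,\mathrm{d}t.
\end{align*}
Integrating over $\zeta$ gives
\begin{align*}
\|x\circ z_m-x_r\|_2^2\leq\frac{2\pi^2}{m^2}\sum_jj^2r^{2j}\|a_j\|^2.
\end{align*}
Put $y:=j\log(1/\rho)/m$, so that $r^j=e^{-y}$. Since $y^2\leq e^y-1$, we have $y^2r^{2j}\leq r^j-r^{2j}\leq s^{2j}-r^{2j}$. Hence
\begin{align*}
\|x\circ z_m-x_r\|_2^2\leq(C_\rho-1)^2\big(\|x_s\|_2^2-\|x_r\|_2^2\big).
\end{align*}
Moreover, $(s^j-r^j)^2\leq s^{2j}-r^{2j}$ gives $\|x_s-x_r\|_2^2\leq\|x_s\|_2^2-\|x_r\|_2^2$. The triangle inequality finishes the proof.
\end{proof}

In contrast, derivatives along the teeth are almost independent from one scale to the next. This follows from a gliding hump argument.

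\begin{proposition}\label{teeth}
Suppose that $\Omega$ has a comb of strength $c$, and let $0<c'<c$. For $i\in\N$ there are $m_i\in\N$ with $m_{i+1}\geq2m_i$, functions $u_i\in A(\Omega)$, and step functions $v_i\colon\T\to\C^d$ such that the directional derivatives
\begin{align*}
D_if(\zeta):=f'\big(\iota(z_{m_i}(\zeta))\big)v_i(\zeta),\qquad f\in H^\infty(\Omega),
\end{align*}
satisfy the following.
\begin{enumerate}
\item[(a)] If $\|f\|_\Omega\leq1$, then $|D_if|\leq1-|\hat f\circ z_{m_i}|^2$ on $\T$.
\item[(b)] We have $\hat u_i=0$ and $\sum_i|u_i|\leq1$, with locally uniform convergence on $\Omega$.
\item[(c)] We have $D_iu_i=c'$ and $\sum_{j\neq i}|D_iu_j|\leq2^{-i}$ on $\T$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $\lambda\in(c'/c,1)$. For $m$ as in Definition \ref{comb}, put
\begin{align*}
h_m:=\lambda q_m\ell^{\lfloor\sqrt m\rfloor}.
\end{align*}
If $z$ and $\varphi$ are as in (C2), then $q_m(\varphi(0))=0$ and therefore
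\begin{align*}
|(h_m\circ\varphi)'(0)|\geq\lambda c\rho^{1/\sqrt m}\geq c'
\end{align*}
for large $m$. We only consider such $m$. After precomposing $\varphi$ with multiplication by a scalar of modulus at most $1$, we may assume that $(h_m\circ\varphi)'(0)=c'$. Define $D^{(m)}f(\zeta):=(f\circ\varphi)'(0)$, where $\varphi$ is the disk belonging to $z_m(\zeta)$. This is a directional derivative of the required form, and it satisfies (a) by the Schwarz--Pick lemma.

We claim that, for fixed $m'$, both $D^{(m')}h_m$ and $D^{(m)}h_{m'}$ tend to $0$ uniformly as $m\to\infty$. For each $t<1$ we have $h_m\to0$ uniformly on $\{|\ell|\leq t\}$. Since $|\ell|<1$ on $\Omega$ by the maximum principle, $h_m\to0$ locally uniformly on $\Omega$. This proves the first assertion. For the second, the product rule and $\hat h_{m'}=0$ give
\begin{align*}
\rho^{N/m}|D^{(m)}h_{m'}|=|D^{(m)}(h_{m'}\ell^N)|\leq\|h_{m'}\ell^N\|_\Omega
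\end{align*}
for all $N\in\N$. The right-hand side tends to $0$ as $N\to\infty$, by (C1) and compactness of $\Omega^-$. Letting first $m\to\infty$ and then $N\to\infty$ proves the claim.

We now choose $m_i$ and $0=t_0<t_1<\cdots<1$ recursively, writing $u_i:=h_{m_i}$ and $D_i:=D^{(m_i)}$. Take $m_i$ at least twice its predecessor, and so large that $|D_iu_j|$ and $|D_ju_i|$ are at most $2^{-i-j}$ for all $j<i$, and that
\begin{align}\label{hump}
|u_i|\leq2^{-i}(1-\lambda)
\end{align}
on $\{|\ell|\leq t_{i-1}\}$. By (C1) there is a $t_i\in(t_{i-1},1)$ with $t_i>1-1/i$ such that \eqref{hump} also holds on $\{|\ell|\geq t_i\}$. Then (c) holds. At any point of $\Omega$ the estimate \eqref{hump} fails for at most one index $i$, and $|u_i|\leq\lambda$ for that index. On a compact subset of $\Omega$ it holds for all large $i$. This gives (b).
\end{proof}

We shall twice use the fact that
\begin{align}\label{twobytwo}
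\left\|\begin{pmatrix}t&0\\1-t^2&t\end{pmatrix}\right\|=1\qquad(0\leq t\leq1).
\end{align}
Indeed, the singular values of this matrix are $1$ and $t^2$.

The main theorem says that, up to the strength of the comb, every matrix-valued linear contraction on $\ell^\infty_n$ appears in a corner of a contractive homomorphism, and approximately in a corner of an almost contractive functional calculus.

\begin{theorem}\label{main}
Suppose that $\Omega$ has a comb of strength $c$, and let $0<c'<c$. Let $E_1,E_2$ be nonzero finite-dimensional Hilbert spaces and $X_1,\ldots,X_n\colon E_1\to E_2$ linear maps with
\begin{align}\label{contraction}
\Big\|\sum_{j=1}^na_jX_j\Big\|\leq\max_j|a_j|\qquad(a\in\C^n).
\end{align}
\begin{enumerate}
\item[(i)] There are a unital contractive homomorphism $\gamma\colon H^\infty(\Omega)\to\LL(E_1\oplus E_2)$ and $f_1,\ldots,f_n\in H^\infty(\Omega)$ with $\sum_j|f_j|\leq1$ such that
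\begin{align*}
\gamma(f_j)=\begin{pmatrix}0&0\\c'X_j&0\end{pmatrix}\qquad(1\leq j\leq n).
\end{align*}
\item[(ii)] Let $\varepsilon>0$. There is a commuting $d$-tuple on a finite-dimensional Hilbert space $H$, with joint spectrum in $\Omega$, whose functional calculus $\gamma\colon H^\infty(\Omega)\to\LL(H)$ satisfies $\|\gamma\|\leq1+\varepsilon$ and
\begin{align*}
\|V_2^*\gamma(f_j)V_1-c'X_j\|\leq\varepsilon\qquad(1\leq j\leq n)
\end{align*}
for some contractions $V_1\colon E_1\to H$, $V_2\colon E_2\to H$ and some $f_1,\ldots,f_n\in A(\Omega)$ with $\sum_j|f_j|\leq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition \ref{teeth} and group the indices into blocks of length $n$. For $1\leq j\leq n$ define functions on $\Sigma:=\{0,1,2,\ldots\}\times\T$ by
\begin{align*}
Z_j(b,\zeta):=z_{m_{bn+j}}(\zeta),\qquad\partial_jf(b,\zeta):=D_{bn+j}f(\zeta).
\end{align*}
The product rule reads
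\begin{align}\label{leibniz}
\partial_j(fg)=\hat f(Z_j)\,\partial_jg+\hat g(Z_j)\,\partial_jf.
\end{align}

\medskip\noindent\textit{Proof of} (i). For a finite set $\mathcal F\subset H^\infty(\Omega)$ and $N\in\N$, consider the set of all $(b,\zeta)\in\Sigma$ with $b\geq N$ at which
\begin{align*}
|\hat f(Z_j)-\hat f(Z_1)|<1/N\qquad(f\in\mathcal F,\ 1\leq j\leq n).
\end{align*}
By Lemma \ref{sampling} with $s=1$, each sequence $(\hat f\circ z_{m_i})_i$ converges in $L^2(\T)$. So these sets are nonempty. They decrease as $\mathcal F$ and $N$ increase, and hence they all belong to some ultrafilter $\mathcal U$ on $\Sigma$. Put
\begin{align*}
\chi(f):=\lim_{\mathcal U}\hat f(Z_j),\qquad\delta_j(f):=\lim_{\mathcal U}\partial_jf.
\end{align*}
The first limit does not depend on $j$, and it defines a character of $H^\infty(\Omega)$. By \eqref{leibniz} we have $\delta_j(fg)=\chi(f)\delta_j(g)+\chi(g)\delta_j(f)$. Therefore
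\begin{align*}
\gamma(f):=\begin{pmatrix}\chi(f)&0\\\sum_j\delta_j(f)X_j&\chi(f)\end{pmatrix}
\end{align*}
is a unital homomorphism. If $\|f\|_\Omega\leq1$, then $|\delta_j(f)|\leq1-|\chi(f)|^2$ by (a), so $\|\gamma(f)\|\leq1$ by \eqref{contraction} and \eqref{twobytwo}.

Let $f_j:=\sum_{b\geq0}u_{bn+j}$. By (b) we have $\sum_j|f_j|\leq1$ and $\chi(f_j)=0$, and the series can be differentiated termwise. Since $b\to\infty$ along $\mathcal U$, property (c) gives $\delta_j(f_j)=c'$ and $\delta_i(f_j)=0$ for $i\neq j$.

\medskip\noindent\textit{Proof of} (ii). We replace the ultrafilter by a probability measure that is spread over many blocks. Choose $\eta>0$ so small that
\begin{align*}
\theta:=C_\rho\sqrt\eta\leq\min\{1,\varepsilon/(7n)\},
\end{align*}
and choose $B\in\N$ with $(1-\eta)^B\leq\eta$. By discarding finitely many indices before forming the blocks, we may assume that
\begin{align}\label{cross}
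\sum_{j\neq i}|D_iu_j|\leq\eta\qquad(i\in\N).
\end{align}

\smallskip\noindent\textit{Step 1: The Hilbert spaces.} Let $\mu$ be the probability measure on $\Sigma$ that equals $p_b:=\eta(1-\eta)^b$ times normalized arc length on $\{b\}\times\T$. Write $r_i:=\rho^{1/m_i}$, and put
\begin{align*}
s_{-1}:=0,\qquad s_b:=\sqrt{r_{bn+n}},\qquad Z_0(b,\zeta):=s_b\zeta.
\end{align*}
Since $m_{i+1}\geq2m_i$, we have $s_{b-1}\leq r_{bn+j}$ and $\sqrt{r_{bn+j}}\leq s_b$ for $1\leq j\leq n$.

Let $K_1$ be the completion of the space of bounded holomorphic functions $\D\to E_1$ in the norm
\begin{align*}
\|x\|^2:=\|x(Z_0)\|_{L^2(\mu)}^2=\sum_{b\geq0}p_b\|x_{s_b}\|_2^2.
\end{align*}
Let $K_2$ be the completion of the bounded antiholomorphic functions $\D\to E_2$ in the same norm. The constant functions give isometric copies of $E_1$ and $E_2$. For a bounded function $x$ of either kind and $1\leq j\leq n$, Lemma \ref{sampling} and summation by parts yield
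\begin{align}
\|x(Z_j)-x(Z_0)\|_{L^2(\mu)}^2&\leq C_\rho^2\sum_{b\geq0}p_b\big(\|x_{s_b}\|_2^2-\|x_{s_{b-1}}\|_2^2\big)\notag\\
&\leq C_\rho^2\sum_{b\geq0}(p_b-p_{b+1})\|x_{s_b}\|_2^2=\theta^2\|x\|^2.\label{slow}
\end{align}

\smallskip\noindent\textit{Step 2: The homomorphism.} For $f\in H^\infty(\Omega)$, let $T_1(f)$ be multiplication by $\hat f$ on $K_1$. Let $T_2(f)$ be the adjoint of multiplication by the complex conjugate of $\hat f$ on $K_2$. Both $T_1$ and $T_2$ are unital contractive homomorphisms. Define $\delta(f)\colon K_1\to K_2$ by
\begin{align}\label{delta}
\langle\delta(f)x,y\rangle:=\sum_{j=1}^n\int_{\{b<B\}}\partial_jf\,\langle X_jx(Z_j),y(Z_j)\rangle\,\mathrm{d}\mu
\end{align}
for bounded $x$ and $y$. This form is bounded by \eqref{slow}. From \eqref{leibniz} we get $\delta(fg)=\delta(f)T_1(g)+T_2(f)\delta(g)$. Hence
\begin{align*}
\Gamma(f):=\begin{pmatrix}T_1(f)&0\\\delta(f)&T_2(f)\end{pmatrix}
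\end{align*}
is a unital homomorphism into $\LL(K_1\oplus K_2)$.

\smallskip\noindent\textit{Step 3: The norm.} Let $\|f\|_\Omega\leq1$. We have $|\partial_jf|\leq1$ and $\|X_j\|\leq1$. So by \eqref{slow}, replacing $x(Z_j)$ and $y(Z_j)$ with $x(Z_0)$ and $y(Z_0)$ changes \eqref{delta} by at most
\begin{align*}
n(2\theta+\theta^2)\|x\|\|y\|\leq3n\theta\|x\|\|y\|.
\end{align*}
Write $t:=|\hat f(Z_0)|$. By \eqref{contraction} and (a) we have, pointwise on $\Sigma$,
\begin{align*}
\Big\|\sum_j\partial_jf\,X_j\Big\|\leq\max_j\big(1-|\hat f(Z_j)|^2\big)\leq1-t^2+2\sum_j|\hat f(Z_j)-\hat f(Z_0)|.
\end{align*}
To control the last sum, apply \eqref{slow} to both $\hat fx$ and $x$ in the identity
\begin{align*}
\big(\hat f(Z_j)-\hat f(Z_0)\big)x(Z_0)=\big((\hat fx)(Z_j)-(\hat fx)(Z_0)\big)-\hat f(Z_j)\big(x(Z_j)-x(Z_0)\big).
\end{align*}
This shows that the left-hand side has norm at most $2\theta\|x\|$ in $L^2(\mu)$. Altogether,
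\begin{align*}
|\langle\delta(f)x,y\rangle|\leq\int_\Sigma(1-t^2)\|x(Z_0)\|\|y(Z_0)\|\,\mathrm{d}\mu+7n\theta\|x\|\|y\|.
\end{align*}
Take bounded $x,\tilde x\in K_1$ and $y,\tilde y\in K_2$, and abbreviate the pointwise norm $\|x(Z_0)\|$ to $|x|$, and likewise for the others. Then
\begin{align*}
|\langle\Gamma(f)(x,\tilde y),(\tilde x,y)\rangle|
&\leq\int_\Sigma\big(t|x||\tilde x|+(1-t^2)|x||y|+t|\tilde y||y|\big)\,\mathrm{d}\mu+\varepsilon\|x\|\|y\|\\
&\leq(1+\varepsilon)\|(x,\tilde y)\|\|(\tilde x,y)\|
\end{align*}
by \eqref{twobytwo} and the Cauchy--Schwarz inequality. Thus $\|\Gamma\|\leq1+\varepsilon$.

\smallskip\noindent\textit{Step 4: The corner.} Put $f_j:=\sum_{b<B}u_{bn+j}\in A(\Omega)$, so that $\sum_j|f_j|\leq1$. The compression of $\delta(f_j)$ to the constant functions is
\begin{align*}
\sum_{i=1}^n\bigg(\int_{\{b<B\}}\partial_if_j\,\mathrm{d}\mu\bigg)X_i.
\end{align*}
By (c) and \eqref{cross}, the integrand is within $\eta$ of $c'$ if $i=j$ and within $\eta$ of $0$ otherwise. Also $\mu(\{b\geq B\})\leq\eta$. So this operator differs from $c'X_j$ by at most $(n+1)\eta\leq\varepsilon$.

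\smallskip\noindent\textit{Step 5: Passing to matrices.} Let $S\subset\D$ be the finite set of values taken by $Z_1,\ldots,Z_n$ on $\{b<B\}$. Each value is taken on a set of positive measure. By \eqref{slow}, the evaluations at points of $S$ therefore extend continuously to $K_1$ and $K_2$. For $i=1,2$ let $N_i\subset K_i$ be their common kernel and let $H_i:=K_i\ominus N_i$, which is finite-dimensional.

The space $N_1$ is invariant under $T_1(f)$, and $N_2$ is invariant under $T_2(f)^*$. Moreover, $\delta(f)$ vanishes on $N_1$ and has range in $H_2$. So both $N_1\oplus0$ and $K_1\oplus H_2$ are invariant under $\Gamma$. The compression $\gamma$ of $\Gamma$ to their orthogonal difference $H:=H_1\oplus H_2$ is thus a unital homomorphism with $\|\gamma\|\leq1+\varepsilon$. Let $V_i$ be the inclusion of $E_i$ in $K_i$ followed by the projection onto $H_i$. Then $V_2^*\gamma(f_j)V_1$ is the operator from Step 4.

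Finally, $\gamma(f)=0$ whenever $f$ and $f'$ vanish on the finite set $\iota(S)$. Hence the images under $\gamma$ of the coordinate functions form a commuting tuple with joint spectrum in $\iota(S)$, and $\gamma$ is its functional calculus.
\end{proof}

To obtain numerical bounds we insert a linear contraction that is far from completely contractive. We use the standard device of averaging over unitary matrices. For $k\geq2$ let $x,y$ be independent and uniformly distributed on the unit sphere of $\C^k$, and put
\begin{align*}
\tau_k:=\mathbb{E}|\langle x,y\rangle|.
\end{align*}
Since $|\langle x,y\rangle|^2$ is nonconstant with mean $1/k$, we have $\tau_k<k^{-1/2}$. For $k=2$ it is uniformly distributed on $[0,1]$, so $\tau_2=2/3$.

\begin{corollary}\label{levels}
Suppose that $\Omega$ has a comb of strength $c$. Let $0<c_0<c$ and $k\geq2$.
\begin{enumerate}
\item[(i)] There is a unital contractive homomorphism $\gamma\colon H^\infty(\Omega)\to\LL(\C^{2k})$ with $\|\gamma\|_k\geq c_0/\tau_k$.
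\item[(ii)] For each $\varepsilon>0$ there is a commuting $d$-tuple on a finite-dimensional Hilbert space $H$, with joint spectrum in $\Omega$, whose functional calculus has norm at most $1+\varepsilon$ on $H^\infty(\Omega)$, and whose restriction $\gamma$ to $A(\Omega)$ satisfies
\begin{align}\label{distance}
\|\gamma-\Psi\|+\tau_k\|\Psi\|_k\geq c_0
\end{align}
for every bounded linear map $\Psi\colon A(\Omega)\to\LL(H)$. In particular, $\|\gamma\|_k\geq c_0/\tau_k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $c'<c$ and $\tau>\tau_k$ with $c'/\tau>c_0/\tau_k$. For unit vectors $x,y\in\C^k$, the functions $W\mapsto|\langle Wx,y\rangle|$ on the unitary group are equicontinuous and have Haar integral $\tau_k$. A long initial segment $W_1,\ldots,W_n$ of an equidistributed sequence of unitaries therefore satisfies
\begin{align*}
\frac1n\sum_{j=1}^n|\langle W_jx,y\rangle|\leq\tau
\end{align*}
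for all unit vectors $x,y$. So $X_j:=W_j/(n\tau)$ satisfies \eqref{contraction}. Apply Theorem \ref{main} with $E_1=E_2=\C^k$. In case (i) let $V_1,V_2$ be the inclusions of the two summands. With $\tr$ the normalized trace, define
\begin{align*}
\Lambda(\Psi):=\sum_{j=1}^n\tr\big(W_j^*V_2^*\Psi(f_j)V_1\big).
\end{align*}
In case (i) we have $\Lambda(\gamma)=c'/\tau$, and in case (ii) we have $|\Lambda(\gamma)|\geq c'/\tau-n\varepsilon$. After decreasing $\varepsilon$ if necessary, $|\Lambda(\gamma)|\geq c_0/\tau_k$ in both cases. As $\Lambda(\gamma)=\Lambda(\gamma-\Psi)+\Lambda(\Psi)$, it suffices to prove that
\begin{align}\label{twobounds}
|\Lambda(\Psi)|\leq\|\Psi\|_k,\qquad\tau_k|\Lambda(\Psi)|\leq\|\Psi\|
\end{align}
for every bounded linear $\Psi$.

The matrix function $\sum_jf_j\overline{W_j}$ has norm at most $1$. The unit vector $\xi:=k^{-1/2}\sum_ie_i\otimes e_i$ satisfies $\langle(\overline W\otimes Y)\xi,\xi\rangle=\tr(W^*Y)$ for all matrices $W,Y$. This gives the first bound.

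For the second, let $x,y$ be random as in the definition of $\tau_k$. The matrix $\mathbb{E}[\sgn\langle x,y\rangle\,yx^*]$ commutes with all unitaries and has unnormalized trace $\tau_k$, so it equals $\tau_k/k$ times the identity. Substituting $Wy$ for $y$ gives $\mathbb{E}[\sgn\langle Wx,y\rangle\,yx^*]=\tau_kW/k$ for unitary $W$. Consequently
\begin{align*}
\tau_k\Lambda(\Psi)=\mathbb{E}\Big\langle\Psi\Big(\sum_j\overline{\sgn\langle W_jx,y\rangle}\,f_j\Big)V_1x,V_2y\Big\rangle.
\end{align*}
The argument of $\Psi$ has norm at most $1$, and \eqref{twobounds} follows.
\end{proof}

\section{Applications to Functional Calculi}

It remains to exhibit combs. We do so on the bidisk, on the symmetrized bidisk and on unit balls of norms. In each case the polynomials are dense in $A(\Omega)$, so the norms in Corollary \ref{levels}(ii) can be computed with polynomials.

\subsection{And\^o's Theorem}

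And\^o's theorem \cite{And63} implies that, for two commuting contractions $S=(S_1,S_2)$, the map $p\mapsto p(S)$ extends to a completely contractive homomorphism of $A(\D^2)$. The next result shows that neither of the two natural extensions of this fact holds.

\begin{theorem}\label{bidisk}
Let $\Omega=\D^2$ and $k\geq2$.
\begin{enumerate}
\item[(i)] There is a unital contractive homomorphism $\gamma\colon H^\infty(\Omega)\to\LL(\C^{2k})$ with $\|\gamma\|_k>\sqrt k$. Moreover, $H^\infty(\Omega)$ has a unital contractive homomorphism into $\LL(\ell^2)$ that is not completely bounded.
\item[(ii)] For each $\varepsilon>0$ there are commuting matrices $M=(M_1,M_2)$ with joint spectrum in $\Omega$ and a $k\times k$ matrix polynomial $P$ such that
\begin{align*}
\|p(M)\|\leq(1+\varepsilon)\|p\|_\Omega\quad\text{for all scalar polynomials }p,
\end{align*}
but $\|P(M)\|>\sqrt k\,\|P\|_\Omega$.
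\item[(iii)] The pair $M$ in (ii) can be chosen so that
\begin{align*}
\sup_{\|p\|_\Omega\leq1}\|p(M)-p(S)\|>1-\frac1{\sqrt k}
\end{align*}
for every commuting pair $S$ on the same space that has spectral constant $1$ on $\Omega$. The supremum is over scalar polynomials.
\end{enumerate}
\end{theorem}
\begin{proof}
We show that the diagonal is the spine of a comb of any strength $c<1$. Let $\iota(z):=(z,z)$ and $\ell(w):=(w_1+w_2)/2$. On the closed bidisk, $|\ell(w)|=1$ forces $w_1=w_2$. For $\rho\in(0,1)$ and $m\in\N$, the function
\begin{align*}
q_m(w):=\frac12\bigg(\frac{w_1^m-\rho}{1-\rho w_1^m}-\frac{w_2^m-\rho}{1-\rho w_2^m}\bigg)
\end{align*}
therefore satisfies (C1). If $z^m=\rho$ and $r=|z|$, take
\begin{align}\label{tooth}
\varphi(t):=\bigg(\frac{z+t}{1+\bar zt},\frac{z-t}{1-\bar zt}\bigg).
\end{align}
Using $r^{-1}-r\geq2\log(1/r)$, we find
\begin{align*}
|(q_m\circ\varphi)'(0)|=\frac{mr^{m-1}(1-r^2)}{1-\rho^2}\geq\frac{2\rho\log(1/\rho)}{1-\rho^2}.
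\end{align*}
The right-hand side tends to $1$ as $\rho\to1$.

So Corollary \ref{levels} applies with any $c_0<1$. Because $\tau_k<k^{-1/2}$, we can arrange that $c_0/\tau_k>\sqrt k$ and $c_0-\tau_k>1-k^{-1/2}$. This gives (ii) and the first part of (i). The second part of (i) follows by taking the direct sum over all $k$. For (iii), apply \eqref{distance} to $\Psi(p):=p(S)$, which is completely contractive by And\^o's theorem.
\end{proof}

Every contractive unital representation of a uniform algebra on $\C^2$ has a dilation, by Nakazi--Takahashi \cite{NT95}. The following example therefore has the smallest possible dimension.

\begin{example}\label{three}
Let $\xi_1,\ldots,\xi_6\in\C^2$ be the unit vectors
\begin{align*}
(1,0),\quad(0,1),\quad(1,\pm1)/\sqrt2,\quad(1,\pm i)/\sqrt2.
\end{align*}
They form three orthonormal bases, so $\sum_j\xi_j\xi_j^*$ is $3$ times the identity. By the Cauchy--Schwarz inequality,
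\begin{align*}
\tau:=\max_{\|y\|=1}\sum_{j=1}^6|\langle\xi_j,y\rangle|\leq3\sqrt2.
\end{align*}
Equality would require all six terms to be equal. This means $|y_1|=|y_2|$ and $y_1\overline{y_2}=0$, which is impossible.

Apply Theorem \ref{main}(i) to the bidisk with $E_1=\C$, $E_2=\C^2$, $X_j=\xi_j/\tau$ and $\tau/(3\sqrt2)<c'<1$. We obtain a unital contractive homomorphism $\gamma\colon H^\infty(\D^2)\to\LL(\C^3)$. The $2\times1$ column $\sum_jf_j\overline{\xi_j}$ has norm at most $1$, and hence
\begin{align*}
\|\gamma\|_2\geq\frac{c'}{\tau}\Big\|\sum_{j=1}^6\overline{\xi_j}\otimes\xi_j\Big\|=\frac{3\sqrt2\,c'}{\tau}>1.
\end{align*}
\end{example}

\begin{remark}\label{constants}
The proof of Theorem \ref{bidisk} allows $\sqrt k$ in (i) and (ii) to be replaced by any number below $1/\tau_k$. For $k=2$ this is any number below $3/2$. Every linear map satisfies $\|\gamma\|_k\leq k\|\gamma\|$, and we do not determine the optimal order between $\sqrt k$ and $k$.

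The distance estimate \eqref{distance}, on the other hand, is asymptotically sharp on the bidisk. For large $k$ and small $\varepsilon$, it places $\gamma$ almost as far from every complete contraction as it is from the zero map.
\end{remark}

The instability has a consequence that does not mention operators.

\begin{corollary}
For all $k\geq2$ and $L\in\N$ there is a $k\times k$ matrix polynomial $P$ with $\|P\|_{\D^2}=1$ and the following property. If
\begin{align*}
P=C_0G_1C_1\cdots G_LC_L
\end{align*}
with constant matrices $C_i$ and diagonal matrices $G_i$ over $H^\infty(\D^2)$, of any compatible sizes, then $\prod_i\|C_i\|\prod_i\|G_i\|_{\D^2}>\sqrt k$.
\end{corollary}
\begin{proof}
Choose $c_0<1$ and $\varepsilon>0$ with $(1+\varepsilon)^L\sqrt k<c_0/\tau_k$. Corollary \ref{levels}(ii) gives a pair $M$ and a polynomial $P$ of norm $1$ with $\|P(M)\|>(1+\varepsilon)^L\sqrt k$. Since $G_i$ is diagonal, $\|G_i(M)\|\leq(1+\varepsilon)\|G_i\|_{\D^2}$. Now evaluate the factorization at $M$.
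\end{proof}

\subsection{Agler--Young's Theorem}

The \textit{symmetrized bidisk} is the domain $\G:=\Pi(\D^2)$, where $\Pi(w):=(w_1+w_2,w_1w_2)$. Agler--Young \cite{AY00} proved that, if a commuting pair $S$ has spectral constant $1$ on $\G$, then $p\mapsto p(S)$ is completely contractive. This theorem is unstable in the same way.

\begin{theorem}
Theorem \ref{bidisk} and Example \ref{three} remain true with $\G$ in place of $\D^2$.
\end{theorem}
\begin{proof}
Composition with $\Pi$ identifies $A(\G)$ with the symmetric functions in $A(\D^2)$. Take a comb of strength $c$ from the proof of Theorem \ref{bidisk}. The functions $\ell$ and $q_m^2$ are symmetric, so they define functions $\tilde\ell,\tilde q_m\in A(\G)$. These satisfy (C1) for the spine $\Pi\circ\iota$, which has $\tilde\ell$ as a left inverse.

For $\varphi$ as in \eqref{tooth}, the map $\Pi\circ\varphi$ is even. So $\Pi(\varphi(t))=\tilde\varphi(t^2)$ for a holomorphic $\tilde\varphi\colon\D\to\G$. From $\tilde q_m(\tilde\varphi(t^2))=q_m(\varphi(t))^2$ and $q_m(\varphi(0))=0$ we get
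\begin{align*}
|(\tilde q_m\circ\tilde\varphi)'(0)|=|(q_m\circ\varphi)'(0)|^2\geq c^2.
\end{align*}
Thus $\G$ has combs of every strength below $1$. The remaining arguments carry over, with the theorem of Agler--Young replacing that of And\^o.
\end{proof}

\subsection{Unit Balls of Norms}

If we accept a smaller absolute constant, then no product structure and no boundary regularity are needed. The next theorem covers, for instance, the Euclidean balls and all polydisks of dimension at least two.

\begin{theorem}\label{balls}
Let $\Omega$ be the open unit ball of a norm on $\C^d$, where $d\geq2$. Then statements {\rm(i)} and {\rm(ii)} of Theorem \ref{bidisk} hold for $\Omega$ and all $k\geq2$, with $d$-tuples in place of pairs and $\sqrt k/22$ in place of $\sqrt k$.
\end{theorem}
\begin{proof}
By Corollary \ref{levels} and $\tau_k<k^{-1/2}$, it suffices to find a comb of strength $1/22$. Write $\|\cdot\|$ for the given norm and $|\cdot|$ for the Euclidean norm. After rescaling we have $|w|\leq\|w\|$ for all $w$, and $|w_0|=\|w_0\|=1$ for some $w_0$. Put
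\begin{align*}
\iota(z):=zw_0,\qquad\ell(w):=\langle w,w_0\rangle,\qquad\rho:=e^{-1/4}.
\end{align*}
On $\Omega^-$, the equality $|\ell|=1$ holds only on $\T w_0$.

Choose $v\perp w_0$ with $|v|=1$, and define
\begin{align*}
\sigma(t):=\max_{|\lambda|\leq t}\|w_0+\lambda v\|-1\qquad(t>0).
\end{align*}
Then $\sqrt{1+t^2}-1\leq\sigma(t)\leq t\|v\|$. There are arbitrarily small $t$ with $\sigma(2t)\leq5\sigma(t)$. Otherwise we would have $\sigma(2^{-j})=O(5^{-j})$, contradicting the lower bound. Fix such a small $t$ and write $\sigma:=\sigma(t)$.

By the Hahn--Banach theorem there is a linear functional $\psi$ of dual norm $1$ for which $\alpha:=|\psi(w_0)|$ and $\beta:=|\psi(v)|$ satisfy $\alpha+t\beta\geq1+\sigma$. We also have $\alpha\leq1$ and $\alpha+2t\beta\leq1+\sigma(2t)\leq1+5\sigma$. Therefore
\begin{align*}
t\beta\geq\sigma,\qquad\alpha\geq1-3\sigma.
\end{align*}
Let $m:=\lfloor1/(4\sigma)\rfloor$ and
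\begin{align*}
q_m:=\tfrac12\big(\psi^m-\psi(w_0)^m\ell^m\big).
\end{align*}
This polynomial vanishes on $\C w_0$ and satisfies (C1). If $z^m=\rho$, then $|z|\leq e^{-\sigma}<(1+\sigma)^{-1}$. So $\varphi(\lambda):=z(w_0+t\lambda v)$ maps $\D$ into $\Omega$. Since $\ell\circ\varphi$ is constant,
\begin{align*}
|(q_m\circ\varphi)'(0)|=\tfrac12\rho m\alpha^{m-1}t\beta\geq\tfrac12\rho m\sigma(1-3\sigma)^{m-1}.
\end{align*}
As $t\to0$ we have $m\to\infty$, and the right-hand side tends to $1/(8e)>1/22$.
\end{proof}

\section{Relation to Von Neumann's Inequality}\label{onevariable}

A planar domain has no comb, because a holomorphic function that vanishes on $\iota(\D)$ would vanish identically. On the disk, the conclusions of the previous section fail as well. A closed unital subalgebra $A$ of a commutative unital C*-algebra is \textit{logmodular} if the elements $|g|^2$, with $g$ invertible in $A$, are dense among the positive invertible elements. An example is $H^\infty(\D)\subset L^\infty(\T)$. We use the theorem of \cite{Log26} that every unital contractive homomorphism from such an algebra into $\LL(H)$ is completely contractive. A standard ultraproduct argument turns it into a stability statement.

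\begin{proposition}\label{stable}
For all $k\in\N$ and $\delta>0$ there is an $\varepsilon>0$ such that every unital homomorphism $\gamma\colon A(\D)\to\LL(H)$ with $\|\gamma\|\leq1+\varepsilon$ satisfies $\|\gamma\|_k\leq1+\delta$.
\end{proposition}
\begin{proof}
Suppose not. Then there are unital homomorphisms $\gamma_i\colon A(\D)\to\LL(H_i)$ with $\|\gamma_i\|\to1$ and $\|\gamma_i\|_k>1+\delta$. Let $A$ be the algebra of bounded sequences in $A(\D)$. It is logmodular in the C*-algebra of bounded sequences in $C(\T)$. Indeed, if $(w_i)$ is positive and invertible, choose polynomials $p_i$ with $2\operatorname{Re}p_i$ close to $\log w_i$, uniformly on $\T$ and in $i$, and take $g=(e^{p_i})$.

The formula $\gamma((f_i)):=(\gamma_i(f_i))$ defines a unital contractive representation of $A$ on the ultraproduct of the $H_i$ along a free ultrafilter. Since $k$ is fixed, $\|\gamma\|_k\geq1+\delta$. This contradicts \cite{Log26}.
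\end{proof}

Combining this with Theorem \ref{balls} gives a characterization of the disk.

\begin{corollary}
For the open unit ball $\Omega$ of a norm on $\C^d$, the following are equivalent.
\begin{enumerate}
\item[(i)] $d=1$.
\item[(ii)] Every unital contractive Hilbert space representation of $H^\infty(\Omega)$ is completely contractive.
\item[(iii)] Every unital contractive Hilbert space representation of $H^\infty(\Omega)$ is completely bounded.
\item[(iv)] Proposition \ref{stable} holds with $A(\Omega)$ in place of $A(\D)$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $d=1$, then $\Omega$ is a disk, and (ii)--(iv) follow from \cite{Log26} and Proposition \ref{stable}. If $d\geq2$, then all three fail by Theorem \ref{balls}. For (iv), take $k=44^2$ and $\delta=1$.
\end{proof}

\begin{thebibliography}{SdV24}

\bibitem[And63]{And63} T.~And\^o. On a pair of commutative contractions. \textit{Acta Sci. Math. (Szeged)}, 24:88--90, 1963.

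\bibitem[AY00]{AY00} J.~Agler and N.~J. Young. Operators having the symmetrized bidisc as a spectral set. \textit{Proc. Edinburgh Math. Soc.}, 43:195--210, 2000.

\bibitem[FP02]{FP02} S.~H. Ferguson and S.~Petrovi\'c. The joint similarity problem for weighted Bergman shifts. \textit{Proc. Edinburgh Math. Soc.}, 45:117--139, 2002.

\bibitem[FS68]{FS68} C.~Foia\c{s} and I.~Suciu. On operator representation of logmodular algebras. \textit{Bull. Acad. Polon. Sci. S\'er. Sci. Math. Astronom. Phys.}, 16:505--509, 1968.

\bibitem[HM26]{HM26} M.~Hartz and J.~E. McCarthy. From Clou\^atre--Ostermann--Ransford to Okubo--Ando. Preprint, arXiv:2606.02922, 2026.

\bibitem[Log26]{Log26} \textit{Contractive representations of commutative logmodular algebras are completely contractive}. Preprint, arXiv:2612.25506, 2026.

\bibitem[Mey01]{Mey01} R.~Meyer. Adjoining a unit to an operator algebra. \textit{J. Operator Theory}, 46:281--288, 2001.

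\bibitem[NT95]{NT95} T.~Nakazi and K.~Takahashi. Two-dimensional representations of uniform algebras. \textit{Proc. Amer. Math. Soc.}, 123:2777--2784, 1995.

\bibitem[Par70]{Par70} S.~Parrott. Unitary dilations for commuting contractions. \textit{Pacific J. Math.}, 34:481--490, 1970.

\bibitem[Pau92]{Pau92} V.~I. Paulsen. Representations of function algebras, abstract operator spaces, and Banach space geometry. \textit{J. Funct. Anal.}, 109:113--129, 1992.

\bibitem[Pau02]{Pau02} V.~I. Paulsen. \textit{Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.

\bibitem[Pis97]{Pis97} G.~Pisier. A polynomially bounded operator on Hilbert space which is not similar to a contraction. \textit{J. Amer. Math. Soc.}, 10:351--369, 1997.

\bibitem[PR11]{PR11} V.~I. Paulsen and M.~Raghupathi. Representations of logmodular algebras. \textit{Trans. Amer. Math. Soc.}, 363:2627--2640, 2011.

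\bibitem[SdV24]{SdV24} F.~L. Schwenninger and J.~de Vries. On abstract spectral constants. In \textit{Operator and Matrix Theory, Function Spaces, and Applications}, volume 295 of \textit{Oper. Theory Adv. Appl.}, pages 335--350. Birkh\"auser, 2024.

\end{thebibliography}

\end{document}
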